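\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\UI}{\mathrm{UI}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Privacy-Utility Trade-off with Prescribed Leakage: Coding Theorems for Unique and Redundant Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent discloses useful data $Y$ that is correlated with private data $X$. Instead of bounding the amount of leakage, we prescribe its content: whatever the disclosure says about $X$ must be reproducible from a given reference signal $V$. For i.i.d.\ sources on finite alphabets, allowing a vanishing error in total variation, we find the optimal disclosure rate for every memoryless observation of the agent. The gain from being allowed to leak $V$ is Kolchinsky's Blackwell redundancy if the agent observes $Y$, and the shared information of Bertschinger et al.\ if it observes $(X,Y)$. The associated cipher problems obey strong converses, and in the second scenario the optimal key rate is the unique information. In that scenario the privacy constraint can be met exactly, and we also find the second-order term, which can be non-Gaussian. The rate formula extends to every closed and convex per-record privacy criterion that is preserved by post-processing. In particular, it gives the optimal rate under $(\epsilon,\delta)$-differential privacy when $\delta>0$ is fixed or decays subexponentially.
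\end{abstract}

\section{Introduction}
Let the random variables (RVs) $X$, $Y$ and $U$ stand for the private, the useful and the disclosed data. An agent chooses $U$ so as to make $I(Y;U)$ large. In the first scenario it sees only $Y$, and in the second it sees $X$ as well. Zamani, Oechtering and Skoglund \cite{zos} study both scenarios under the budget $I(X;U)\le\epsilon$ and bound the utility by $H(Y|X)+\epsilon$. Such a budget limits how much is leaked but not what is leaked. Indeed, the extended functional representation lemmas of \cite{zos} spend it by publishing $X$ with probability $\epsilon/H(X)$. We ask what replaces the term $\epsilon$ when the permitted leakage is itself specified, for instance as a coarse category of $X$ or as a randomized response.

The first scenario is the privacy funnel of \cite{funnel}, and its zero-leakage case is treated in \cite{rg}. In \cite{sbp}, both scenarios are studied at zero leakage by means of functional representations. The Strong Functional Representation Lemma (SFRL) is due to \cite{le}; see \cite{li26,cst} for recent refinements. In \cite{wbi}, the agent has a general observation. In \cite{yam}, the key needed to send one source while hiding a correlated one is studied. Privacy defined through a simulator appears in \cite{glp}, and axioms for privacy criteria are given in \cite{kl}. In \cite{sy,xz}, the Blackwell-undominated signals under privacy constraints are described.

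Our answer is closely related to partial information decomposition \cite{wb}, which splits the information that two RVs carry about a third into shared, unique and synergistic parts. Many competing definitions exist \cite{survey}, among them those of Bertschinger et al.\ \cite{broja}, Kolchinsky \cite{kol}, and Lyu, Clark and Raviv \cite{lcr}. These three are additive \cite{add,lcr}, but to our knowledge none of them has been shown to be the optimal rate of a coding problem for general finite sources. In \cite{bojr}, the unique information of \cite{broja} is shown to be an upper bound on the one-way secret key agreement rate. In \cite{ts}, the synergy of \cite{broja} is shown to be a lower bound on the cooperative gain of a broadcast channel, with equality in special cases such as the Gaussian one.

In this work, $U$ may say no more about $X$ than a reference signal $V$ does. For finite i.i.d.\ sources and a vanishing privacy error, Theorem~\ref{th:pid} gives the following optimal rates.
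\begin{center}
\begin{tabular}{ll}
\hline
Observation & Optimal rate\\
\hline
$Y$ & $H(Y|X)$ plus the redundancy of \cite{kol}\\
$(X,Y)$ & $H(Y|X)$ plus the shared information of \cite{broja}\\
$X$ & the redundancy of \cite{lcr}\\
\hline
\end{tabular}
\end{center}
Thus the three definitions answer one question for three kinds of access to the data. Theorem~\ref{th:key} turns the first two rows into coding theorems for a Shannon cipher, with strong converses. Theorems~\ref{th:finite} and~\ref{th:second} refine the second scenario to finite blocklength and to second order. The table is derived from a single-letter formula, Theorem~\ref{th:general}, that holds for any memoryless observation and also covers approximate differential privacy.

The proofs use the SFRL, the Csisz\'ar sum identity and the method of types \cite{ck}, privacy amplification \cite{bbcm}, change of measure \cite{tw}, and channel simulation by types \cite{bsst}. The reduction to a coupling of types is close in spirit to \cite{yu}.

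\section{System Model and Problem Formulation}
All alphabets are finite, $P_X$ has full support, and logarithms are to base two. We write $\|\cdot\|$ for total variation distance and $h_b$ for binary entropy. The triples $(X_i,Y_i,Z_i)$, $1\le i\le n$, are i.i.d.\ with law $P_{XYZ}$. The agent observes $Z^n$, and a \emph{mechanism} is a kernel $P_{U|Z^n}$. The first scenario is $Z=Y$ and the second is $Z=(X,Y)$.

The permitted leakage is a channel $P_{V|X}$. Nobody needs to observe its output. We write $T\preceq V$ if $P_{T|X}$ is obtained by post-processing $P_{V|X}$.

\begin{definition}
Let $V^n$ be the output of $P_{V|X}^n$ with input $X^n$. We call $U$ \emph{$\delta$-simulatable} if some RV $\bar U$ with $X^n-V^n-\bar U$ satisfies $\|P_{X^nU}-P_{X^n\bar U}\|\le\delta$.
\end{definition}

The one-shot problem in the second scenario and the asymptotic problem for general $Z$ are
\begin{align}
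h_V(P_{XY})&=\sup_{P_{U|XY}:\ U\preceq V}I(Y;U),\\
C_Z(V)&=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{P_{U|Z^n}:\ U\text{ is }\delta\text{-simulatable}}\frac1nI(Y^n;U).
\end{align}
The next problem is stated without any information measure.

\begin{definition}
Let $Z=Y$ or $Z=(X,Y)$. In an \emph{$(n,M,\delta)$-cipher}, the agent and a user share a key that is uniform on $M$ values and independent of the data. From $Z^n$, the key and local randomness, the agent produces a $\delta$-simulatable $U$. The user estimates $Y^n$ as a function of $U$ and the key. We denote by $p^*_Z(n,M,\delta)$ the infimum of the error probability, and by $M^*_Z(n,p,\delta)$ the least $M$ for which the error probability can be made at most $p$.
\end{definition}

\begin{remark}\label{rem:list}
A cipher is equivalent to a $\delta$-simulatable mechanism together with lists $\cL(u)\subseteq\mathcal Y^n$ of size at most $M$, where an error means $Y^n\notin\cL(U)$. In one direction, list the estimates for all keys. In the other, append to $U$ the position of $Y^n$ in the list (any position if it is absent) plus the key modulo $M$. The appended symbol is uniform and independent of $(X^n,U)$.
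\end{remark}

Other privacy criteria are covered by the following notion. Its first two conditions are versions of the axioms in \cite{kl}.

\begin{definition}
A \emph{policy} $\cC$ is a nonempty family of channels with input alphabet $\mathcal X$ that is closed under post-processing, under finite mixtures in which the index of the chosen channel is part of the output, and under limits for each fixed output alphabet.
\end{definition}

Examples are $\cC_V=\{P_{T|X}:T\preceq V\}$ and the family $\cD_{\epsilon,\delta}$ of channels $K$ with $K(A|x)\le e^\epsilon K(A|x')+\delta$ for all $x,x'$ and all sets $A$. Let
\[
d(K,\cC)=\min_{K'\in\cC}\max_x\|K(\cdot|x)-K'(\cdot|x)\|,
\]
where $K'$ has the output alphabet of $K$. This distance does not increase under post-processing, and the distance of a mixture is at most the average distance. It follows that $\cC^\delta=\{K:d(K,\cC)\le\delta\}$ is again a policy.

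Given a mechanism, fix all private records $x^{-i}$ other than the $i$th, and let $d_i(x^{-i})$ be the distance from $\cC$ of the channel $x_i\mapsto P_{U|X^n=x^n}$. The \emph{average defect} of the mechanism is $\frac1n\sum_i\EE\,d_i(X^{-i})$, and its \emph{worst-case defect} is $\max_{i,x^{-i}}d_i(x^{-i})$. Let $C_Z^{\rm av}(\cC)$ and $C_Z^{\rm wc}(\cC)$ be the suprema of $\limsup_n\frac1nI(Y^n;U)$ over sequences of mechanisms whose respective defect tends to zero. Zero defect for $\cD_{\epsilon,\delta}$ is the usual $(\epsilon,\delta)$-differential privacy of $P_{U|X^n}$.

Finally, we recall the measures of \cite{broja}, \cite{kol} and \cite{lcr}, in this order:
\begin{align}
\UI&=\min_{R:\ R_{XY}=P_{XY},\ R_{XV}=P_{XV}}I_R(X;Y|V),\qquad \SI=I(X;Y)-\UI,\label{eq:ui}\\
I_\cap&=\sup\{I(X;T):T\preceq Y,\ T\preceq V\},\\
I_\perp&=I(Y;V)\quad\text{evaluated under }P_XP_{Y|X}P_{V|X}.
\end{align}
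Here $\UI$ is the unique information and $\SI$ is the shared information.

\section{Main Results}
We start from two known results. We then treat the one-shot problem, the rate under a general policy, and the cipher.

\begin{lemma}[Conditional SFRL \cite{le}]\label{lem:sfrl}
For any RVs $(X,S,T)$ there is an RV $N$, independent of $(X,T)$, such that $H(S|X,T,N)=0$ and
\[
H(S|T,N)\le I(X;S|T)+\log(I(X;S|T)+1)+4.
\]
\end{lemma}
This is \cite[Th.~1]{le} applied for each value of $T$, followed by Jensen's inequality.

\begin{lemma}[\cite{winter}]\label{lem:af}
If two laws of a pair $(A,B)$ are within total variation $\tau\le1$, their values of $H(A|B)$ differ by at most $2\tau\log|\mathcal A|+(1+\tau)h_b(\frac{\tau}{1+\tau})$.
\end{lemma}

The next lemma is a form of the known monotonicity of unique information under post-processing of $V$.

\begin{lemma}\label{lem:ui}
The minimum of $I(X;Y|T)$ over all $P_{T|XY}$ with $T\preceq V$ is $\UI$.
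\end{lemma}
\begin{proof}
The value $\UI$ is attained by $T=V$, coupled optimally with $(X,Y)$. Conversely, if $T\preceq V$, there is a law of $(X,V,T)$ with the given marginals and with $X-V-T$. Join it to the law of $(X,Y,T)$ so that $V-(X,T)-Y$. Then
\[
\UI\le I(X;Y|V)\le I(X;Y,T|V)\stackrel{(a)}{=}I(X;Y|V,T)\le I(X,V;Y|T)\stackrel{(b)}{=}I(X;Y|T),
\]
where (a) uses the first Markov chain and (b) the second.
\end{proof}

\begin{theorem}[SFRL with prescribed leakage]\label{th:one}
For all $P_{XY}$ and $P_{V|X}$ on finite alphabets,
\[
H(Y|X)+\SI-\log(\UI+1)-4\le h_V(P_{XY})\le H(Y|X)+\SI.
\]
The lower bound is achieved by some $U\preceq V$ with $H(Y|X,U)=0$.
\end{theorem}
\begin{proof}
Note that $H(Y|X)+\SI=H(Y)-\UI$. If $U\preceq V$, then $H(Y|U)\ge I(X;Y|U)\ge\UI$ by Lemma~\ref{lem:ui}. For the lower bound, take an optimal $T$ in Lemma~\ref{lem:ui}, apply Lemma~\ref{lem:sfrl} with $S=Y$, and put $U=(T,N)$.
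\end{proof}
The logarithm cannot be removed, even for constant $V$ \cite[Lemma~11]{zos}.

We now turn to a general observation and a general policy. Call $(S,T)$ \emph{admissible} for $\cC$ if $S-Z-(X,Y)$, $T$ is a function of $S$, and $P_{T|X}\in\cC$. Let
\[
\Pi=\Big\{Q:\ \sum_xQ(x)P_{Z|X}(\cdot|x)=P_Z\Big\}
\]
be the set of priors on $\mathcal X$ that the agent cannot distinguish from $P_X$. For $Q\in\Pi$, let $X_Q$ be generated from $Z$ so that $(X_Q,Z)$ has law $Q(x)P_{Z|X}(z|x)$. Define
\begin{align}
J_Q(S,T)&=I(Y;S)-I(X_Q;S|T)=I(Y;S)-H(S|T)+r(Q),\label{eq:J}\\
\Psi_Q(\cC)&=\sup\{J_Q(S,T):(S,T)\text{ admissible for }\cC\},
\end{align}
where $r(Q)=\sum_xQ(x)H(S|T,X=x)$. For $Q=P_X$ one may replace $X_Q$ by $X$. We will also use the inequality
\begin{equation}\label{eq:key}
I(Y;U)=I(Y;S,U)-I(Y;S|U)\ge I(Y;S)-H(S|U).
\end{equation}

\begin{lemma}\label{lem:cont}
If the policies $\cC_1\supseteq\cC_2\supseteq\cdots$ have intersection $\cC$, then $\Psi_Q(\cC_k)\to\Psi_Q(\cC)$ for every $Q\in\Pi$.
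\end{lemma}
\begin{proof}
Fix $\eta>0$. Partition the simplex on $\mathcal Z$ into finitely many convex cells, on each of which the entropies of the induced laws of $Y$ and $X_Q$ vary by at most $\eta$. Given a pair $(S,T)$ admissible for $\cC_k$, let $T'$ be the cell of $P_{Z|T}$, and let $S'$ consist of $T'$ and the cell of $P_{Z|S}$. The new pair is admissible for $\cC_k$. By convexity, a merged posterior stays in its cell. Hence each term of
\[
J_Q=I(Y;S)-I(X_Q;S)+I(X_Q;T)
\]
changes by at most $\eta$. So for each $k$ there is a pair within $4\eta$ of $\Psi_Q(\cC_k)$, on alphabets that do not depend on $k$. Along a subsequence the kernels $P_{S'|Z}$ converge. The limit is admissible for every $\cC_k$, hence for $\cC$. Thus $\Psi_Q(\cC)\ge\lim_k\Psi_Q(\cC_k)-4\eta$. Also $\Psi_Q(\cC)\le\Psi_Q(\cC_k)$ for each $k$.
\end{proof}
The proof also shows that $\Psi_Q$ is approached to any given accuracy on alphabets whose size does not depend on the policy.

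In the next lemma, the agent discloses $T^n$ together with a hash value that is almost independent of $(X^n,T^n)$.

\begin{lemma}\label{lem:hash}
Let $(S,T)$ be admissible and $\gamma>0$. In each of the two cases below there is $c>0$ such that, for all large $n$, some mechanism and some law $\nu$ have the stated properties, where
\[
\Delta(x^n)=\|P_{U|X^n=x^n}-P^n_{T|X}(\cdot|x^n)\times\nu\|.
\]
\begin{itemize}
\item[i.] $\EE\Delta(X^n)\le2^{-cn}$ and $I(Y^n;U)\ge n(J_{P_X}(S,T)-4\gamma)$.
\item[ii.] $\max_{x^n}\Delta(x^n)\le2^{-cn}$ and $I(Y^n;U)\ge n(\min_{Q\in\Pi}J_Q(S,T)-4\gamma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\rho=r(P_X)-3\gamma$ in case i and $\rho=\min_{Q\in\Pi}r(Q)-3\gamma$ in case ii. Let $m=\lceil2^{n\rho}\rceil$. In case ii, compactness gives $\eta>0$ such that every law $Q$ on $\mathcal X$ satisfies
\begin{equation}\label{eq:eta}
\max_z\Big|\sum_xQ(x)P_{Z|X}(z|x)-P_Z(z)\Big|\le2\eta\ \Longrightarrow\ r(Q)\ge\rho+2\gamma.
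\end{equation}
In case i take any $\eta>0$. Let $\mathcal A$ be the event that the type of $Z^n$ is within $\eta$ of $P_Z$ in every coordinate. The agent draws $S^n$ from $P_{S|Z}^n$ and, independently, a uniformly random function $F:\mathcal S^n\to\{1,\dots,m\}$. It sets $L=F(S^n)$ on $\mathcal A$ and draws $L$ uniformly otherwise. It discloses $U=(T^n,F,L)$. Let $\nu$ be the uniform law on the values of $(F,L)$.

\emph{Privacy.} If $\rho\le0$, then $m=1$ and $\Delta=0$, so assume $\rho>0$. Let $\mathcal G$ be the event $P^n_{S|TX}(S^n|T^n,X^n)\le2^{-n(\rho+\gamma)}$. Let $L'$ equal $L$, except that it is redrawn uniformly on $\mathcal A\cap\mathcal G^c$. For fixed $(x^n,t^n)$, the weights $w(s^n)=\PP(S^n=s^n,\mathcal A\cap\mathcal G\,|\,x^n,t^n)$ are at most $2^{-n(\rho+\gamma)}$ and sum to at most one. We have
\[
\PP(L'=l\,|\,x^n,t^n,F)-\frac1m=\sum_{s^n}w(s^n)\Big(1\{F(s^n)=l\}-\frac1m\Big).
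\]
Over the choice of $F$, the right side has mean zero and variance at most $2^{-n(\rho+\gamma)}/m$. Summing the standard deviations over $l$ gives
\[
\Delta(x^n)\le\PP(\mathcal A\cap\mathcal G^c\,|\,x^n)+\sqrt{m2^{-n(\rho+\gamma)}}.
\]
The last term is exponentially small. In case i, the RVs $-\log P_{S|TX}(S_i|T_i,X_i)$ are i.i.d.\ and bounded with mean $\rho+3\gamma$. So $\PP(\mathcal G^c)$ is exponentially small by Hoeffding's inequality.

In case ii, condition on any $x^n$ and let $Q$ be its type. If the premise of \eqref{eq:eta} fails, Hoeffding's inequality gives $\PP(\mathcal A|x^n)\le e^{-2n\eta^2}$. If it holds, the same RVs are independent and bounded, with average mean $r(Q)\ge\rho+2\gamma$. Then $\PP(\mathcal G^c|x^n)$ is exponentially small, uniformly in $x^n$.

\emph{Utility.} By the chain rule,
\[
H(S^n|U)=nH(S|T)+H(L|S^n,F)-H(L|T^n,F).
\]
Fano's inequality gives $H(L|S^n,F)\le1+\PP(\mathcal A^c)\log m=O(1)$. The privacy bound and Lemma~\ref{lem:af} give $H(L|T^n,F)\ge\log m-O(1)$. Hence \eqref{eq:key} yields $I(Y^n;U)\ge n(I(Y;S)-H(S|T)+\rho)-O(1)$, and the claims follow from \eqref{eq:J}.
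\end{proof}

\begin{theorem}\label{th:general}
For every $P_{XYZ}$ on finite alphabets and every policy $\cC$,
\[
C_Z^{\rm av}(\cC)=\Psi_{P_X}(\cC),\qquad C_Z^{\rm wc}(\cC)=\min_{Q\in\Pi}\Psi_Q(\cC).
\]
Every smaller rate is achieved with exponentially small defect. If $X$ is a function of $Z$, the two values coincide and every smaller rate is achieved with zero defect.
\end{theorem}
\begin{proof}
\emph{Converse.} Fix a mechanism and $Q\in\Pi$. Generate $X_Q^n$ from $Z^n$ letter by letter, and denote it by $X^n$ in this paragraph. The channel from $X^n$ to $U$ is the same for every $Q$. Put $T_i=(U,X^{i-1})$ and $S_i=(T_i,Y_{i+1}^n)$. The source is memoryless, so $S_i-Z_i-(X_i,Y_i)$ and $I(X^n;U)=\sum_iI(X_i;T_i)$. For the same reason,
\[
I(U;X^{i-1},Y_i^n)-I(U;X^i,Y_{i+1}^n)=I(Y_i;S_i)-I(X_i;S_i).
\]
The left sides sum to $I(Y^n;U)-I(X^n;U)$. Therefore
\[
I(Y^n;U)=\sum_i\big[I(Y_i;S_i)-I(X_i;S_i|T_i)\big]=nJ_Q(S,T),
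\]
where $S=(\theta,S_\theta)$, $T=(\theta,T_\theta)$, and $\theta$ is an independent uniform index.

On input $x$, the channel $P_{T|X}$ draws $\theta$ and $X^{-\theta}\sim Q^{n-1}$, draws $U$ with $x$ in position $\theta$, and outputs $(\theta,U,X^{\theta-1})$. It is a post-processed mixture of the per-record channels. Thus $P_{T|X}\in\cC^\delta$, where $\delta$ is the worst-case defect. If $Q=P_X$, we may take $\delta$ to be the average defect. In either case $I(Y^n;U)\le n\Psi_Q(\cC^\delta)$, and Lemma~\ref{lem:cont} gives both upper bounds as $\delta\to0$.

\emph{Achievability.} The channel $P^n_{T|X}\times\nu$ has zero defect. So the mechanisms of Lemma~\ref{lem:hash} satisfy $d_i(x^{-i})\le\max_{x_i}\Delta(x^n)$, and hence
\begin{equation}\label{eq:defect}
\EE\,d_i(X^{-i})\le\frac{\EE\Delta(X^n)}{\min_xP_X(x)}.
\end{equation}
Case i of the lemma now proves the first formula, and case ii gives $C_Z^{\rm wc}(\cC)\ge\sup_{(S,T)}\min_{Q\in\Pi}J_Q(S,T)$. By \eqref{eq:J}, $J_Q$ is the inner product of $Q$ with the vector
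\[
\big(I(Y;S)-H(S|T)+H(S|T,X=x)\big)_{x\in\mathcal X}.
\]
Mixing admissible pairs, with the index included in both $S$ and $T$, averages these vectors. They therefore form a convex set. Since $\Pi$ is compact and convex, the minimax theorem allows the supremum and the minimum to be exchanged.

If $X$ is a function of $Z$, then $\Pi=\{P_X\}$. Apply Lemma~\ref{lem:sfrl} to $(X^n,S^n,T^n)$. The agent knows these RVs, so it can draw $N$ and disclose $U=(T^n,N)$. The defect is zero, and \eqref{eq:key} gives $I(Y^n;U)\ge nJ_{P_X}(S,T)-O(\log n)$.
\end{proof}

\begin{corollary}\label{cor:dp}
Let $\epsilon\ge0$, and let $\delta_n>0$ satisfy $\delta_n\to\delta\in[0,1)$ and $\frac1n\log\delta_n\to0$. The supremum of $I(Y^n;U)$ over mechanisms for which $P_{U|X^n}$ is $(\epsilon,\delta_n)$-differentially private is
\[
n\min_{Q\in\Pi}\Psi_Q(\cD_{\epsilon,\delta})+o(n).
\]
\end{corollary}
\begin{proof}
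For the upper bound, apply Theorem~\ref{th:general} to $\cD_{\epsilon,\delta+1/k}$ and then use Lemma~\ref{lem:cont}. For the lower bound, take an admissible pair that nearly maximizes $\min_QJ_Q$, and mix it with a constant pair of small weight $\alpha>0$. This multiplies $J_Q$ by $1-\alpha$ and puts $P_{T|X}$ in $\cD_{\epsilon,(1-\alpha)\delta}$. Case ii of Lemma~\ref{lem:hash} gives differential privacy with second parameter $(1-\alpha)\delta+(1+e^\epsilon)2^{-cn}$. This is at most $\delta_n$ for large $n$.
\end{proof}

\begin{remark}\label{rem:exact}
When $X$ is hidden, a vanishing defect cannot in general be replaced by zero. For $Z=Y$, pure $\epsilon$-differential privacy implies $P^n_{Y|X}(y^n|x^n)P(u|y^n)\le P(u|x^n)\le e^{n\epsilon}P(u)$. The rate is then at most $\epsilon\log e-\EE\log\max_xP_{Y|X}(Y|x)$. For a binary symmetric channel with crossover probability in $(0,\frac12)$ and small $\epsilon$, this is less than $H(Y|X)$, which is achievable with vanishing defect.
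\end{remark}

In the next theorem we evaluate the formula for a reference channel.

\begin{theorem}\label{th:pid}
For all $P_{XYZ}$ and $P_{V|X}$ on finite alphabets, $C_Z(V)=\Psi_{P_X}(\cC_V)$. In particular,
\[
C_Y(V)=H(Y|X)+I_\cap,\qquad C_{(X,Y)}(V)=H(Y|X)+\SI,\qquad C_X(V)=I_\perp.
\]
\end{theorem}
\begin{proof}
Any $\bar U$ with $X^n-V^n-\bar U$ has zero defect for $\cC_V$. As in \eqref{eq:defect}, a $\delta$-simulatable $U$ then has average defect at most $\delta/\min_xP_X(x)$. The converse in Theorem~\ref{th:general} gives $C_Z(V)\le\Psi_{P_X}(\cC_V)$. If $T\preceq V$, the mechanism in case i of Lemma~\ref{lem:hash} is $2^{-cn}$-simulatable, so equality holds.

Suppose that $Y$ is a function of $Z$. Since $I(X;Y|T)\le I(X;S|T)+H(Y|S)$, we have
\[
J_{P_X}(S,T)\le H(Y)-I(X;Y|T),
\]
with equality for $S=(Y,T)$. For $Z=(X,Y)$, Lemma~\ref{lem:ui} gives the result. For $Z=Y$, the chain $X-Y-T$ turns the right side into $H(Y|X)+I(X;T)$, whose supremum is $H(Y|X)+I_\cap$.

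For $Z=X$ we have $I(Y;S|T)\le I(X;S|T)$. Hence $J_{P_X}(S,T)\le I(Y;T)\le I_\perp$ by data processing, with equality for $S=T=V$.
\end{proof}

\begin{remark}
Each of $I_\cap$, $\SI$ and $I_\perp$ is symmetric in $Y$ and $V$. So for each kind of access, permission to leak $V$ when disclosing $Y$ is worth exactly as much as permission to leak $Y$ when disclosing $V$.
\end{remark}

\begin{remark}
Under the budget $I(X^n;U)\le n\epsilon$ with $\epsilon>0$, both scenarios have the rate $H(Y|X)+\min\{\epsilon,I(X;Y)\}$. This follows from \cite[Lemma~7]{zos} and from time-sharing between $U=Y$ and Lemma~\ref{lem:hash} with $S=Y$ and constant $T$. Prescribed leakage separates the scenarios. Let $|\mathcal Y|,|\mathcal V|\ge2$ and $|\mathcal X|\ge|\mathcal Y|+|\mathcal V|-1$. For almost every pair of channels, the span of the functions $P_{Y|X}(y|\cdot)$ meets the span of the functions $P_{V|X}(v|\cdot)$ only in the constants, and $I_\perp>0$. Then $I_\cap=0$ while $\SI\ge I_\perp>0$. The permission is thus worthless to an agent who sees only $Y$.
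\end{remark}

We now turn to the cipher.

\begin{theorem}\label{th:key}
Let $P_{XY}$ and $P_{V|X}$ have finite alphabets, and let $p>0$ and $p+\delta<1$. Then
\begin{align}
\lim_{n\to\infty}\tfrac1n\log M^*_Y(n,p,\delta)&=I(X;Y)-I_\cap&&\text{if }\delta>0,\label{eq:key1}\\
\lim_{n\to\infty}\tfrac1n\log M^*_{(X,Y)}(n,p,\delta)&=\UI&&\text{if }\delta\ge0.\label{eq:key2}
\end{align}
\end{theorem}
\begin{proof}
We prove \eqref{eq:key1} here, using the lists of Remark~\ref{rem:list}. Equation \eqref{eq:key2} is derived after Theorem~\ref{th:finite}.

\emph{Achievability.} Take $T\preceq V$ with $X-Y-T$, and use case i of Lemma~\ref{lem:hash} with $S=(Y,T)$. List all $y^n$ with $P^n_{Y|T}(y^n|T^n)\ge2^{-n(H(Y|T)+\gamma)}$ and $F(y^n,T^n)=L$. The list contains $Y^n$ with probability tending to one. Its expected size is at most
\[
1+2^{n(H(Y|T)+\gamma)}/m\le1+2^{n(I(X;Y|T)+4\gamma)}.
\]
By Markov's inequality, it can be truncated at rate $I(X;Y|T)+5\gamma$ with vanishing additional error. It remains to note that $I(X;Y|T)=I(X;Y)-I(X;T)$ and to optimize over $T$.

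\emph{Strong converse.} Let $P$ be the law of $(X^n,Y^n,U)$, let $\bar P$ be the law of $(X^n,V^n,\bar U)$, and let $\mathcal E=\{Y^n\in\cL(U)\}$. The measure
\[
\mu(x^n,u)=\min\{P(x^n,u,\mathcal E),\bar P(x^n,u)\}
\]
has mass $\alpha\ge1-p-\delta$. Define
\[
\tilde P(x^n,y^n,v^n,u)=\alpha^{-1}\mu(x^n,u)\,P(y^n|x^n,u,\mathcal E)\,\bar P(v^n|x^n,u).
\]
Then $\tilde P_{X^nY^nU}\le P/\alpha$ and $\tilde P_{X^nV^nU}\le\bar P/\alpha$. So both of the corresponding divergences are at most $\kappa=-\log(1-p-\delta)$.

Put $T_i=(U,X^{i-1})$. Under $P$ we have $X^n-Y^n-U$. The chain rule and the convexity of divergence therefore give
\begin{align*}
\kappa&\ge D(\tilde P_{Y^n}\|P_Y^n)+D(\tilde P_{X^n|Y^nU}\|P_{X|Y}^n\,|\,\tilde P_{Y^nU})\\
&\ge\sum_i\big[D(\tilde P_{Y_i}\|P_Y)+D(\tilde P_{X_i|Y_iT_i}\|P_{X|Y}\,|\,\tilde P_{Y_iT_i})\big]\\
&\ge nD(\tilde P_{X_\theta Y_\theta T}\|P_{XY}K_1),
\end{align*}
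where $\theta$ is an independent uniform index, $T=(\theta,T_\theta)$ and $K_1=\tilde P_{T|Y_\theta}$. In the same way, $\kappa\ge nD(\tilde P_{X_\theta V_\theta T}\|P_{XV}K_2)$ with $K_2=\tilde P_{T|V_\theta}$.

Let $T'$ and $T''$ be the outputs of $K_1$ on $Y$ and of $K_2$ on $V$, under the original source. By Pinsker's inequality, the laws of $(X,T')$ and $(X,T'')$ are both within $O(n^{-1/2})$ of $\tilde P_{X_\theta T}$. Hence $d(P_{T'|X},\cC_V)=O(n^{-1/2})$. The pair $((Y,T'),T')$ has $J_{P_X}=H(Y|X)+I(X;T')$, so Lemma~\ref{lem:cont} and Theorem~\ref{th:pid} give $I(X;T')\le I_\cap+o(1)$.

Under $\tilde P$ the list always contains $Y^n$. Writing $\tilde H$ for entropy under $\tilde P$, we obtain
\begin{align*}
\log M&\ge\tilde H(Y^n|U)\ge\tilde H(X^n|U)-\tilde H(X^n|Y^n,U)\\
&\ge n\big[\tilde H(X_\theta|T)-\tilde H(X_\theta|Y_\theta)\big]\\
&\stackrel{(a)}{=}n\big[H(X|T')-H(X|Y)\big]+o(n)\ge n\big[I(X;Y)-I_\cap\big]-o(n).
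\end{align*}
Step (a) uses Lemma~\ref{lem:af}, whose bound does not depend on the alphabet of $T$.
\end{proof}

\begin{remark}
Equation \eqref{eq:key2} interprets every part of the decomposition in \cite{broja}. Unique information is a key rate, and shared information is the saving over the rate $I(X;Y)$ needed for constant $V$. For synergy, suppose that $V$ is jointly distributed with $(X,Y)$ and known to the agent, and require $X^n-V^n-U$. This is simulatability for the private data $(X,V)$. The coupling in \eqref{eq:ui} is then unique, and the key rate is $I(X;Y|V)$. So the synergy $I(X;Y|V)-\UI$ is the extra key needed when the adversary actually holds $V$.
\end{remark}

\subsection*{Special case: $Z=(X,Y)$ at finite blocklength}
We drop the subscript $Z$. Let $\mathcal R$ be the polytope of pairs of laws that are supported on the supports of $P_{XY}$ and $P_{XV}$ and have equal $X$-marginals. Let $\psi$ be the function on $\mathcal R$ given by the minimum in \eqref{eq:ui}, and let $P_0=(P_{XY},P_{XV})$. We have
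\[
\psi=H(X|V)-\max_RH_R(X|Y,V).
\]
The first term is smooth in the relative interior of $\mathcal R$, which contains $P_0$. The maximum is concave on $\mathcal R$, because conditional entropy is concave and the constraints are linear. Hence $\psi$ has a continuous, positively homogeneous directional derivative $\Gamma$ at $P_0$, and
\begin{equation}\label{eq:der}
\psi(P_0+g)=\UI+\Gamma(g)+o(|g|).
\end{equation}

Let $\hat P_1$ and $\hat P_2$ be the types of $n$ i.i.d.\ samples from $P_{XY}$ and from $P_{XV}$. Define
\[
\pi_n(\lambda)=\min\PP\{n\psi(\hat P_1,\hat P_2)>\lambda\},
\]
where the minimum is over all couplings of the two types under which their $X$-marginals are equal. This is a linear program of size polynomial in $n$.

\begin{theorem}\label{th:finite}
There is a constant $c$, depending only on the alphabet sizes, such that for all $n\ge2$, $M\ge1$ and $\delta\in[0,1]$,
\[
\pi_n(\log M+c\log n)-\delta-\tfrac1n\le p^*(n,M,\delta)\le\big[\pi_n(\log M-c\log n)-\delta+\tfrac1n\big]^+.
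\]
\end{theorem}
\begin{proof}
Put $k=(n+1)^{|\mathcal X||\mathcal Y||\mathcal V|}$, which bounds the number of joint types.

\emph{Lower bound.} Consider lists with error probability $p$. Couple $U$ and $\bar U$ maximally given $X^n$. Then adjoin $Y^n$ given $(X^n,U)$, and $V^n$ given $(X^n,\bar U)$. We get $\PP\{Y^n\notin\cL(\bar U)\}\le p+\delta$.

Given $(V^n,\bar U)=(v^n,u)$, the law of $X^n$ is $P^n_{X|V}(\cdot|v^n)$. For a fixed $y^n\in\cL(u)$, the probability that $(X^n,y^n,v^n)$ has type $R$ is therefore at most
\[
2^{-nD(R_{X|YV}\|P_{X|V}|R_{YV})}\le2^{-nI_R(X;Y|V)}\le2^{-n\psi(R_{XY},R_{XV})}.
\]
A union bound over the list and the types gives $\pi_n(\lambda)\le p+\delta+Mk2^{-\lambda}$. Take $\lambda=\log M+c\log n$.

\emph{Upper bound.} First let $\delta=0$, and put $\lambda=\log M-c\log n$. We may assume $\lambda\ge0$, since otherwise $\pi_n(\lambda)=1$. Draw $(\hat P_1,\hat P_2)$ from an optimal coupling, and let $R^*$ attain $\psi(\hat P_1,\hat P_2)$. For each $x$, the matrix $nR^*(x,\cdot,\cdot)$ has integer row and column sums. By the integrality of network flows, its entries can be rounded up or down without changing these sums. This gives an $n$-type $R$ with marginals $\hat P_1$ and $\hat P_2$. By Lemma~\ref{lem:af},
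\[
nI_R(X;Y|V)\le n\psi(\hat P_1,\hat P_2)+c_1\log n,
\]
where $c_1$ depends only on the alphabet sizes. Let $\ell=\lceil kn^{c_1+1}2^\lambda\rceil$, and construct a joint law as follows.
\begin{enumerate}
\item Draw $(X^n,V^n)$ uniformly from the type class of $R_{XV}$.
\item For \emph{every} conditional type of $y^n$ given $V^n$, draw an ordered codebook of $\ell$ independent uniform sequences of that conditional type. Let $U$ consist of $V^n$ and all the codebooks.
\item In the codebook for $R_{YV}$, let $Y^n$ be the first entry that has joint type $R$ with $(X^n,V^n)$. If there is none, draw $Y^n$ uniformly from all sequences with that property.
\end{enumerate}
Given $(R,X^n,V^n)$, step 3 is rejection sampling, so $Y^n$ is uniform on the sequences that complete the type $R$. Hence, given $R$, the triple is uniform on its type class. Each of $(X^n,Y^n)$ and $(X^n,V^n)$ is thus uniform given its type, and its type has the correct law. So each pair is i.i.d.\ with the correct distribution.

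The agent uses the conditional law of $U$ given $(X^n,Y^n)$ as its mechanism. Step 2 depends only on $V^n$, so $U$ is $0$-simulatable. Let $\cL(U)$ be the union of the codebooks. Its size is at most $k\ell$, which is at most $M$ for a suitable $c$. An entry in step 3 is accepted with probability at least $k^{-1}2^{-nI_R(X;Y|V)}$. If $n\psi(\hat P_1,\hat P_2)\le\lambda$, all entries are therefore rejected with probability at most $e^{-n}$. So the error probability $p$ is at most $\pi_n(\lambda)+1/n$.

For $\delta>0$, use local randomness to select a part of the error event of probability $\min\{\delta,p\}$. On that part, disclose $Y^n$ in place of $U$. The result is $\delta$-simulatable and has error probability $[p-\delta]^+$.
\end{proof}

By \eqref{eq:der} and the law of large numbers, $\psi(\hat P_1,\hat P_2)\to\UI$ in probability, uniformly over the couplings. So $\pi_n(n\rho+o(n))$ tends to one for $\rho<\UI$ and to zero for $\rho>\UI$. Together with Theorem~\ref{th:finite}, this proves \eqref{eq:key2}.

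For the second-order term, let $G_1$ and $G_2$ have the limiting Gaussian laws of $\sqrt n(\hat P_1-P_{XY})$ and $\sqrt n(\hat P_2-P_{XV})$. Call a coupling $G=(G_1,G_2)$ \emph{consistent} if $\sum_yG_1(x,y)=\sum_vG_2(x,v)$ for all $x$, and define
\[
\Theta(t)=\inf_{G\text{ consistent}}\PP\{\Gamma(G)>t\}.
\]

\begin{theorem}\label{th:second}
Let $P_{XY}$ and $P_{V|X}$ have finite alphabets, and let $\log M_n=n\UI+t\sqrt n+o(\sqrt n)$, where $\Theta$ is continuous at $t$. Then
\[
p^*(n,M_n,\delta)\to[\Theta(t)-\delta]^+.
\]
Suppose also that $\Gamma$ is linear, with coefficients $a(x,y)$ and $b(x,v)$. Put
\[
\sigma_0^2=\mathrm{Var}\big(\EE[a|X]+\EE[b|X]\big),\qquad\sigma_1^2=\EE\,\mathrm{Var}(a|X),\qquad\sigma_2^2=\EE\,\mathrm{Var}(b|X).
\]
If $\sigma_1,\sigma_2>0$, then, with $\xi$ standard normal and $\Phi$ its distribution function,
\begin{equation}\label{eq:mak}
\Theta(t)=\EE\sup_{s\in\mathbb R}\Big[1-\Phi\Big(\frac s{\sigma_1}\Big)-\Phi\Big(\frac{t-\sigma_0\xi-s}{\sigma_2}\Big)\Big]\qquad\text{for all }t.
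\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:finite}, it suffices to show that $\pi_n(n\UI+t_n\sqrt n)\to\Theta(t)$ whenever $t_n\to t$. Let $G^{(n)}=\sqrt n((\hat P_1,\hat P_2)-P_0)$. If $G^{(n)}$ converges in law to $G$, then \eqref{eq:der} shows that $\sqrt n(\psi(\hat P_1,\hat P_2)-\UI)$ converges in law to $\Gamma(G)$. Under the optimal couplings, $G^{(n)}$ is tight and every limit point is consistent. The portmanteau theorem gives $\liminf\pi_n\ge\Theta(t)$.

For the other direction we show that every consistent $G$ is such a limit. Write
\[
G_1(x,y)=W(x)P_{Y|X}(y|x)+A(x,y),\qquad G_2(x,v)=W(x)P_{V|X}(v|x)+B(x,v),
\]
where $W$ is the common $X$-marginal. Decompose the normalized types in the same way into $(W_n,A_n)$ and $(W_n,B_n)$. By the central limit theorem, along any sequence of $X$-types tending to $P_X$, the conditional law of $A_n$ tends to one fixed Gaussian law. Hence $A$ has that law and is independent of $W$. The same holds for $B$.

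Now draw $W_n$ from $W$ alone, with the correct law and with $W_n\to W$ in probability. It is independent of $A$, and it is independent of $B$. Given $W_n$, draw $A_n$ from $A$ through a coupling that attains the Prokhorov distance between the law of $A$ and the required conditional law of $A_n$. Draw $B_n$ from $B$ likewise. This is a valid coupling of the types, and $G^{(n)}\to G$ in probability. Thus $\limsup\pi_n\le\PP\{\Gamma(G)\ge t\}$. Taking the infimum over $G$ gives $\limsup\pi_n\le\Theta(t')$ for every $t'<t$. Continuity at $t$ completes the first part.

If $\Gamma$ is linear, then $\Gamma(G)=\xi_0+\xi_1+\xi_2$. Here $\xi_0$, $\xi_1$ and $\xi_2$ are linear in $W$, $A$ and $B$, and are centered normal with variances $\sigma_0^2$, $\sigma_1^2$ and $\sigma_2^2$. Given $W$, the laws of $\xi_1$ and $\xi_2$ are fixed. Any coupling of them can be used, since $A$ and $B$ can then be drawn from their conditional laws given $\xi_1$ and $\xi_2$.

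We finish with Makarov's bound \cite{mak}. If $F_1$ and $F_2$ are the two distribution functions, the least value of $\PP\{\xi_1+\xi_2>\tau\}$ is
\[
\beta=\sup_s[1-F_1(s)-F_2(\tau-s)].
\]
Indeed, the events $\{\xi_1>s,\ \xi_2>\tau-s\}$ give the lower bound. It is attained by pairing $F_1^{-1}(w)$ with $F_2^{-1}(1-\beta-w)$ for $0<w<1-\beta$, because each such pair sums to at most $\tau$. Setting $\tau=t-\xi_0$ and averaging over $W$ gives \eqref{eq:mak}.
\end{proof}

\begin{remark}
The function \eqref{eq:mak} is not a normal tail. Taking $\xi_2=\pm\sigma_2\xi_1/\sigma_1$ shows that it lies below both centered normal tails with variances $\sigma_\pm^2=\sigma_0^2+(\sigma_1\pm\sigma_2)^2$. A normal tail with this property would need variance at most $\sigma_-^2$, by letting $t\to\infty$, and at least $\sigma_+^2$, by letting $t\to-\infty$.
\end{remark}

In the next example we compare the scenarios for the erasure channel.

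\begin{example}[Erasure channel]
Let $X$ be a uniform bit, and let $Y$ be $X$ erased with probability $\omega<1$. Let $V$ be $X$ flipped with probability $q$, where $0<q<\omega/2$. Here $\cC_V=\cD_{\epsilon,0}$ with $e^\epsilon=(1-q)/q$ \cite{kov}, and $\Pi=\{P_X\}$ for each of the three observations. So Theorem~\ref{th:pid} also evaluates Corollary~\ref{cor:dp} with $\delta=0$.

For $I_\cap$, let $\zeta=|2\PP(X=1|T)-1|$. The condition $T\preceq V$ gives $\zeta\le1-2q$. The condition $T\preceq Y$ is equivalent to $\EE\zeta=\|P_{T|X=0}-P_{T|X=1}\|\le1-\omega$. Moreover $I(X;T)=\EE[1-h_b(\frac{1-\zeta}2)]$, where the integrand is convex and vanishes at $\zeta=0$. Hence an erased version of $V$ is optimal.

For $\UI$, only the erasure symbol $\mathsf e$ contributes to $H_R(X|Y,V)$. This entropy is concave in the two masses $R(x,\mathsf e,1-x)\le P_{XV}(x,1-x)$. Where both masses are maximal, both partial derivatives equal $\log\frac{\omega-q}q>0$. That corner is therefore optimal, also for nearby marginals, so $\psi$ is smooth near $P_0$. We obtain
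\[
I_\perp=(1-\omega)(1-h_b(q)),\qquad I_\cap=\frac{I_\perp}{1-2q},\qquad\UI=h_b(q)-\omega h_b(q/\omega).
\]
For $\omega=0.5$ and $q=0.1$, the gains in bits are $I_\perp\approx0.266$, $I_\cap\approx0.332$ and $\SI\approx0.392$. A mutual information budget of $I(X;V)$ per letter would give the gain $0.5$. By symmetry $\sigma_0=0$, and differentiating $\UI$ in $\omega$ and $q$ shows that \eqref{eq:mak} holds with
\[
\sigma_1=\sqrt{\omega(1-\omega)}\,\log\frac{\omega}{\omega-q},\qquad\sigma_2=\sqrt{q(1-q)}\,\log\frac{1-q}{\omega-q}.
\]
\end{example}

\section{Conclusion}
For finite i.i.d.\ sources and a vanishing privacy error, prescribing the leakage replaces the term $\epsilon$ in $H(Y|X)+\epsilon$ by a redundancy. It is the Blackwell redundancy when the private data is hidden, and the shared information when it is observed. In the latter case the unique information is the optimal key rate, even under exact privacy. The same single-letter formula gives the optimal disclosure rate under approximate differential privacy. Exact privacy with hidden private data behaves differently, as Remark~\ref{rem:exact} shows, and is not characterized here.

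\end{document}
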